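# A short proof of the normal approximation for a distance-based classifier in high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Watanabe, Hyodo, Yamada and Seo on the asymptotic normality of the Euclidean distance discriminant function, under their conditions on fourth moments, sample sizes, covariance matrices and mean difference. The two cases of the theorem, previously treated by separate martingale arguments, follow from one factorization of the characteristic function, obtained by conditioning on the observation to be classified. The factorization also gives a necessary and sufficient condition for asymptotic normality in this model. Under the hypotheses of the theorem, we also give short proofs that the plug-in and cross-validation estimators of the misclassification probability are consistent.

*Mathematics Subject Classification.* Primary 62H30; Secondary 62E20, 60F05.

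*Key words and phrases.* Characteristic function, discriminant function, misclassification probability.

## 1. Introduction

We consider the assignment of a $p$-dimensional observation $\mathbf x$ to one of two populations $G_1$ and $G_2$. A training sample $\mathbf x_{\ell1},\dots,\mathbf x_{\ell n_\ell}$ is available from each $G_\ell$, with sample mean $\bar{\mathbf x}_\ell$ and unbiased sample covariance matrix $\mathbf S_\ell$. The distance-based rule of Chan and Hall [5] and Aoshima and Yata [1] chooses $G_1$ exactly when

$$W=\|\mathbf x-\bar{\mathbf x}_2\|^2-\|\mathbf x-\bar{\mathbf x}_1\|^2+n_1^{-1}\operatorname{tr}(\mathbf S_1)-n_2^{-1}\operatorname{tr}(\mathbf S_2)$$

is positive. Its misclassification probabilities are

$$e(2|1)=\Pr(W\le0\mid\mathbf x\sim G_1),\qquad e(1|2)=\Pr(W>0\mid\mathbf x\sim G_2).$$

Watanabe, Hyodo, Yamada and Seo [12] estimated these probabilities by means of a two-part limit theorem for $W$, restated below as Theorem 2.1. The first part allows dependent coordinates and is quoted from [1]. Results of this type are proved in [2, Lemma B.1] and [3, Theorem 4] with a martingale indexed by the training observations. The second part assumes independent coordinates and allows a larger mean difference. It is proved in [12] with another martingale, indexed by the coordinates of $\mathbf x$. That proof needs fourth moments of the training means, both for the conditional variance and for the Lyapunov condition. Analogues of both parts for quadratic classifiers appear in [2, Theorems 3.1 and 3.2]. Lyapunov's theorem has been applied directly to distance rules in more restrictive models, namely normal populations [11] and a common diagonal covariance matrix [10].

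Here we prove both parts at once by holding $\mathbf x$ fixed. Up to a negligible remainder, $W$ is then a constant plus a sum of independent terms, one for each training observation. The variance of this sum is a quadratic form in $\mathbf x$ which is almost nonrandom. The characteristic function of $W$ therefore splits into a normal factor and the characteristic function of a single, fixed linear form in $\mathbf x$. The form is negligible in the first part of the theorem, and it is a sum of small independent terms in the second. No martingale theorem and no fourth moment of a sample mean is needed. The proof uses two elementary inequalities, both proved below, and Lévy's continuity theorem.

The ingredients are classical. The decomposition of $W$ is that of [12], and the moment identity for quadratic forms is standard in this model (compare Bai and Saranadasa [4]). The principle that a concentrated norm makes a random projection normal is familiar from Diaconis and Freedman [6], and Duan, Popescu and Zhou [7] use it for inner products of independent vectors. Our contribution is to apply it with the linear form in $\mathbf x$ left in place, so that one calculation covers both cases.

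Section 2 states the model and the results, and Section 3 concludes. The complete proof of the limit theorem is in Appendices A and B. Appendices C–E concern only the estimators.

## 2. Normal approximation and estimators of misclassification probability

### 2.1. Statistical model

Fix $\{g,g'\}=\{1,2\}$. As in [12], let

$$\mathbf x=\boldsymbol\mu_g+\boldsymbol\Sigma_g^{1/2}\mathbf z,\qquad \mathbf x_{\ell j}=\boldsymbol\mu_\ell+\boldsymbol\Sigma_\ell^{1/2}\mathbf z_{\ell j},$$

where each $\boldsymbol\Sigma_\ell$ is positive semi-definite, and $\mathbf z=(z_1,\dots,z_p)^\top$ and the $\mathbf z_{\ell j}$ are i.i.d. with mean $\mathbf 0$ and covariance matrix $\mathbf I_p$. There are two distributional conditions, in which $\kappa_4$ is a finite constant.

**(C1)** $\mathrm E(z_j^4)=\kappa_4+3$, $\mathrm E(z_j^2z_k^2)=1$ for $j\ne k$, and $\mathrm E(z_jz_kz_lz_m)=0$ for $j\notin\{k,l,m\}$.

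**(C2)** The coordinates of $\mathbf z$ are independent, and $\mathrm E(z_j^4)=\kappa_4+3$.

Condition (C2) implies (C1). All limits are taken as $p\to\infty$.

### 2.2. Normal approximation

Put $\boldsymbol\delta=\boldsymbol\mu_1-\boldsymbol\mu_2$, $\mu=\|\boldsymbol\delta\|^2$, $D_\ell=\boldsymbol\delta^\top\boldsymbol\Sigma_\ell\boldsymbol\delta$ and $\tau_{\ell m}=\operatorname{tr}(\boldsymbol\Sigma_\ell\boldsymbol\Sigma_m)$. Define

$$\delta_g^2=\frac{4\tau_{gg}}{n_g}+\frac{4\tau_{12}}{n_{g'}}+\sum_{\ell=1}^2\frac{2\tau_{\ell\ell}}{n_\ell(n_\ell-1)},\qquad \sigma_g^2=\delta_g^2+4D_g+\frac{4D_{g'}}{n_{g'}},$$

$$Z=\frac{(-1)^{g+1}W-\mu}{\sigma_g},\qquad \mathbf a=(a_1,\dots,a_p)^\top=\frac{2(-1)^{g+1}\boldsymbol\Sigma_g^{1/2}\boldsymbol\delta}{\sigma_g}.$$

Note that $\|\mathbf a\|^2=4D_g/\sigma_g^2\le1$. The asymptotic conditions of [12] are as follows.

**(A0)** $n_1\to\infty$ and $n_2\to\infty$.

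**(A1)** For $\ell=1,2$, $\operatorname{tr}(\boldsymbol\Sigma_\ell^4)=o(\tau_{\ell\ell}^2)$, and $\tau_{12}/\tau_{\ell\ell}$ stays bounded away from $0$ and $\infty$.

**(A2)** $D_{g'}=o(n_{g'}\sigma_g^2)$.

**(A3)** $D_g=o(\delta_g^2)$.

**(A4)** $\sum_{k=1}^pa_k^4=o(1)$.

In [12], (A4) is written as $\operatorname{tr}(\mathbf M\odot\mathbf M)=o(\sigma_g^4)$, where $\mathbf M=\boldsymbol\Sigma_g^{1/2}\boldsymbol\delta\boldsymbol\delta^\top\boldsymbol\Sigma_g^{1/2}$ and $\odot$ is the Hadamard product. This is the same condition, since $\operatorname{tr}(\mathbf M\odot\mathbf M)=\sigma_g^4\sum_ka_k^4/16$.

**Theorem 2.1** ([12, Theorem 2.1]). *Suppose that (A0)–(A2) hold.*

(i) *If (C1) and (A3) hold, then $\{(-1)^{g+1}W-\mu\}/\delta_g\rightsquigarrow\mathcal N(0,1)$.*

(ii) *If (C2) and (A4) hold, then $\{(-1)^{g+1}W-\mu\}/\sigma_g\rightsquigarrow\mathcal N(0,1)$.*

Here $\rightsquigarrow$ denotes convergence in distribution. We deduce both statements from the following result.

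**Theorem 2.2.** *Suppose that (C1) and (A0)–(A2) hold. For every real $t$,*

$$\mathrm E(e^{\mathrm itZ})=e^{-t^2(1-\|\mathbf a\|^2)/2}\,\mathrm E(e^{\mathrm it\mathbf a^\top\mathbf z})+o(1).\tag{2.1}$$

*Consequently, $Z\rightsquigarrow\mathcal N(0,1)$ if and only if*

$$\mathrm E(e^{\mathrm it\mathbf a^\top\mathbf z})-e^{-t^2\|\mathbf a\|^2/2}\to0\quad\text{for every real }t.\tag{2.2}$$

*Proof of Theorems 2.1 and 2.2.* See Appendix B.

**Remark 2.1.** For normal populations (2.2) is automatic, so $Z$ is asymptotically normal under (A0)–(A2) alone. In general (2.2) can fail. Take $\boldsymbol\Sigma_1=\boldsymbol\Sigma_2=\mathbf I_p$, $n_1=n_2=p$, $\boldsymbol\delta=(1,0,\dots,0)^\top$, and independent $z_k$ uniform on $[-\sqrt3,\sqrt3]$. Then (C2) and (A0)–(A2) hold and $\sigma_g^2\to12$, but the right side of (2.1) tends to $e^{-t^2/3}(\sin t)/t$.

Under (A2) and (A3) we have $\delta_g/\sigma_g\to1$. Convergence of distribution functions to the standard normal one, $\Phi$, is always uniform. Theorem 2.1 therefore gives the next statement.

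**Proposition 2.1.** *Under the hypotheses of either part of Theorem 2.1, $e(g'|g)=\Phi(-\mu/\sigma_g)+o(1)$. Under those of part (i), $\sigma_g$ may be replaced by $\delta_g$.*

### 2.3. The plug-in estimator and its consistency

Let $\mathbf w_{\ell,ij}=(\mathbf x_{\ell i}-\mathbf x_{\ell j})/\sqrt2$ and $\ell'=3-\ell$. Write $\langle\cdot\rangle$ for the average over all choices of observation indices that are distinct within each sample. The estimators used in [12] are

$$\hat\mu=\|\bar{\mathbf x}_1-\bar{\mathbf x}_2\|^2-\sum_{\ell=1}^2n_\ell^{-1}\operatorname{tr}(\mathbf S_\ell),\qquad \hat\tau_{\ell m}=\big\langle(\mathbf w_{\ell,ij}^\top\mathbf w_{m,kl})^2\big\rangle,$$

$$\hat D_\ell=\big\langle\mathbf w_{\ell,ij}^\top(\mathbf x_{\ell k}-\mathbf x_{\ell'h})\cdot\mathbf w_{\ell,ij}^\top(\mathbf x_{\ell l}-\mathbf x_{\ell'h'})\big\rangle .$$

They are given there in closed form, and Appendix E checks that the two descriptions agree. The estimator $\hat\tau_{\ell\ell}$ is due to Himeno and Yamada [8]. Define $\hat\sigma_g^2$ by substituting $\hat\tau_{\ell m}$ and $\max(0,\hat D_\ell)$ for $\tau_{\ell m}$ and $D_\ell$ in $\sigma_g^2$. Put $\hat e(g'|g)=\Phi(-\hat\mu/\hat\sigma_g)$, with any value in $[0,1]$ if $\hat\sigma_g=0$.

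**Proposition 2.2.** *Under the hypotheses of either part of Theorem 2.1, $\hat e(g'|g)=e(g'|g)+o_p(1)$ and $\mathrm E\{\hat e(g'|g)\}=e(g'|g)+o(1)$.*

*Proof.* See Appendix C.

### 2.4. The cross-validation estimator and its consistency

Let $W_g^{(-j)}$ be the value of $(-1)^{g+1}W$ at $\mathbf x=\mathbf x_{gj}$ when $\mathbf x_{gj}$ is deleted from the training data. The leave-one-out estimator is

$$c(g'|g)=n_g^{-1}\sum_{j=1}^{n_g}I(W_g^{(-j)}<0).$$

**Proposition 2.3.** *Under the hypotheses of either part of Theorem 2.1, $c(g'|g)=e(g'|g)+o_p(1)$.*

*Proof.* See Appendix D.

These three propositions are proved in [12] with the further assumption $\mu/\sigma_g=O(1)$, which we do not use.

## 3. Conclusion

Under (C1) and (A0)–(A2), the training data contribute an asymptotically normal term to $W$ that is asymptotically independent of the new observation. Normality of $W$ thus depends only on the linear form $\mathbf a^\top\mathbf z$, and the two parts of Theorem 2.1 are two sufficient conditions for (2.2). The same result, applied to a linear combination of two deleted observations, gives the consistency of cross-validation.

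## Appendix

Interchanging the populations changes $W$ to $-W$, so we take $g=1$ and write $\sigma=\sigma_1$. We put $C=3+|\kappa_4|$.

### A. Preliminary

**Lemma A.1.** *Under (C1), for every positive semi-definite matrix $\mathbf A$ and every vector $\mathbf b$,*

$$\operatorname{var}(\mathbf z^\top\mathbf A\mathbf z)\le C\operatorname{tr}(\mathbf A^2),\qquad \mathrm E\{(\mathbf z^\top\mathbf A\mathbf z)^2\}\le C\{\operatorname{tr}(\mathbf A)\}^2,\qquad \mathrm E\{(\mathbf b^\top\mathbf z)^4\}\le C\|\mathbf b\|^4.$$

*Proof.* In the expansion of $\mathrm E\{(\mathbf z^\top\mathbf A\mathbf z)^2\}$, only terms whose indices are equal in pairs survive. Hence

$$\mathrm E\{(\mathbf z^\top\mathbf A\mathbf z)^2\}=\{\operatorname{tr}(\mathbf A)\}^2+2\operatorname{tr}(\mathbf A^2)+\kappa_4\sum_kA_{kk}^2.$$

Now use $\sum_kA_{kk}^2\le\operatorname{tr}(\mathbf A^2)\le\{\operatorname{tr}(\mathbf A)\}^2$. For the last bound take $\mathbf A=\mathbf b\mathbf b^\top$. □

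The next lemma is the usual estimate behind Lyapunov's theorem.

**Lemma A.2.** *If $X_1,\dots,X_N$ are independent and centered with finite third moments, then*

$$\Big|\mathrm E\big(e^{\mathrm it\sum_jX_j}\big)-e^{-t^2\sum_j\mathrm E(X_j^2)/2}\Big|\le|t|^3\sum_j\mathrm E|X_j|^3.$$

*Proof.* Let $Y_j$ be centered normal with the variance of $X_j$. Then $\mathrm E|Y_j|^3\le2\{\mathrm E(X_j^2)\}^{3/2}\le2\mathrm E|X_j|^3$. Taylor's formula gives

$$|\mathrm E(e^{\mathrm itX_j})-\mathrm E(e^{\mathrm itY_j})|\le|t|^3(\mathrm E|X_j|^3+\mathrm E|Y_j|^3)/6\le|t|^3\mathrm E|X_j|^3.$$

Finally, $|\prod_j\alpha_j-\prod_j\beta_j|\le\sum_j|\alpha_j-\beta_j|$ for complex numbers of modulus at most one. □

By (A1), all the $\tau_{\ell m}$ have the same order. Two applications of the Cauchy–Schwarz inequality then give

$$\operatorname{tr}\{(\boldsymbol\Sigma_\ell\boldsymbol\Sigma_m)^2\}\le\operatorname{tr}(\boldsymbol\Sigma_\ell^2\boldsymbol\Sigma_m^2)\le\{\operatorname{tr}(\boldsymbol\Sigma_\ell^4)\operatorname{tr}(\boldsymbol\Sigma_m^4)\}^{1/2}=o(\tau_{\ell m}^2).\tag{A.1}$$

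### B. Proof of Theorems 2.1 and 2.2

*Decomposition.* Let $\mathbf y=\mathbf x-\boldsymbol\mu_1$, $\mathbf y_{\ell j}=\mathbf x_{\ell j}-\boldsymbol\mu_\ell$, $\bar{\mathbf y}_\ell=\bar{\mathbf x}_\ell-\boldsymbol\mu_\ell$, and

$$Q_\ell=\|\bar{\mathbf y}_\ell\|^2-\frac{\operatorname{tr}(\mathbf S_\ell)}{n_\ell}=\frac2{n_\ell(n_\ell-1)}\sum_{j<k}\mathbf y_{\ell j}^\top\mathbf y_{\ell k}.$$

Expanding the two squared norms in $W$, we obtain

$$W-\mu=2\boldsymbol\delta^\top\mathbf y+2(\bar{\mathbf y}_1-\bar{\mathbf y}_2)^\top\mathbf y+R,\qquad R=Q_2-Q_1-2\boldsymbol\delta^\top\bar{\mathbf y}_2.\tag{B.1}$$

The variables $\mathbf y_{\ell j}^\top\mathbf y_{\ell k}$ ($j<k$) and $\boldsymbol\delta^\top\mathbf y_{2j}$ are centered and uncorrelated. Also $\tau_{\ell\ell}/n_\ell=O(\tau_{1\ell}/n_\ell)=O(\sigma^2)$. Hence, by (A0) and (A2),

$$\mathrm E(R^2)=\sum_{\ell=1}^2\frac{2\tau_{\ell\ell}}{n_\ell(n_\ell-1)}+\frac{4D_2}{n_2}=o(\sigma^2).\tag{B.2}$$

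Thus $Z=\mathbf a^\top\mathbf z+T+o_p(1)$, where $T=2(\bar{\mathbf y}_1-\bar{\mathbf y}_2)^\top\mathbf y/\sigma$. With $v_\ell=4\tau_{1\ell}/(n_\ell\sigma^2)$, the definition of $\sigma^2$ reads

$$v_1+v_2=1-\|\mathbf a\|^2-\mathrm E(R^2)/\sigma^2.\tag{B.3}$$

*Conditioning.* Given $\mathbf z$, the variable $T$ is the sum of the independent centered terms $\pm2\mathbf y^\top\mathbf y_{\ell j}/(n_\ell\sigma)$. Each of the $n_\ell$ terms from sample $\ell$ has conditional variance $V_\ell/n_\ell$, where

$$V_\ell=4\mathbf y^\top\boldsymbol\Sigma_\ell\mathbf y/(n_\ell\sigma^2).$$

By Lemma A.1 and Hölder's inequality, its conditional third absolute moment is at most $C(V_\ell/n_\ell)^{3/2}$. Lemma A.2 gives

$$\big|\mathrm E(e^{\mathrm itT}\mid\mathbf z)-e^{-t^2(V_1+V_2)/2}\big|\le C|t|^3\sum_{\ell=1}^2n_\ell^{-1/2}V_\ell^{3/2}.\tag{B.4}$$

We have $\mathrm E(V_\ell)=v_\ell\le1$. By Lemma A.1 and (A.1),

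$$\operatorname{var}(V_\ell)\le Cv_\ell^2\operatorname{tr}\{(\boldsymbol\Sigma_1\boldsymbol\Sigma_\ell)^2\}/\tau_{1\ell}^2\to0.$$

So $V_\ell=v_\ell+o_p(1)$, and (B.2)–(B.4) yield

$$\mathrm E(e^{\mathrm itT}\mid\mathbf z)=e^{-t^2(1-\|\mathbf a\|^2)/2}+o_p(1).$$

The error is bounded by $2$, so it also tends to zero in mean. Multiplying by $e^{\mathrm it\mathbf a^\top\mathbf z}$ and taking expectations proves (2.1). The normal factor in (2.1) lies in $[e^{-t^2/2},1]$, so the criterion (2.2) follows from Lévy's continuity theorem. This proves Theorem 2.2.

*The two cases.* Under (A3), $\|\mathbf a\|\to0$, so both terms in (2.2) tend to $1$. Since $\delta_1/\sigma\to1$ by (A2) and (A3), part (i) of Theorem 2.1 follows.

Under (C2), Lemma A.2 bounds the modulus of the difference in (2.2) by

$$C|t|^3\sum_k|a_k|^3\le C|t|^3\|\mathbf a\|\Big(\sum_ka_k^4\Big)^{1/2}.$$

This tends to zero by (A4), which proves part (ii). □

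**Remark B.1.** Theorem 2.2 and Theorem 2.1(ii) remain true without (A2). To see this, move $-2\boldsymbol\delta^\top\bar{\mathbf y}_2$ from $R$ into $\sigma T$. Then $\mathrm E(R^2)=o(\sigma^2)$ without (A2), and $\mathbf y$ is replaced by $\mathbf y+\boldsymbol\delta$ in $V_2$. Relations (B.3) and (B.4) still hold, with $v_2=\mathrm E(V_2)$. The only new random term in $V_2$ is $8\boldsymbol\delta^\top\boldsymbol\Sigma_2\mathbf y/(n_2\sigma^2)$. Its variance is at most

$$\frac{64D_2[\operatorname{tr}\{(\boldsymbol\Sigma_1\boldsymbol\Sigma_2)^2\}]^{1/2}}{n_2^2\sigma^4}\le\frac{4[\operatorname{tr}\{(\boldsymbol\Sigma_1\boldsymbol\Sigma_2)^2\}]^{1/2}}{\tau_{12}}\to0.$$

### C. Proof of Proposition 2.2

We begin with two standard observations.

(a) Condition (C1) says that the fourth cumulants of $\mathbf z$ vanish except on the diagonal, where they equal $\kappa_4$. Cumulants add over independent vectors. Hence, if $\mathbf z'$ is an independent copy of $\mathbf z$ and $c_1^2+c_2^2=1$, then $c_1\mathbf z+c_2\mathbf z'$ satisfies (C1) with $(c_1^4+c_2^4)\kappa_4$ in place of $\kappa_4$. It also inherits (C2) when $\mathbf z$ satisfies it. In particular, Lemma A.1 applies to this vector with the same $C$.

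(b) Let $\langle f\rangle$ be one of the averages in Section 2.3, and let $\tilde f$ be an average of some of its terms. Averaging $\tilde f$ over all permutations within each sample gives $\langle f\rangle$. The two statistics therefore have the same mean, and $\operatorname{var}\langle f\rangle\le\operatorname{var}(\tilde f)$ by Jensen's inequality. This averaging device is due to Hoeffding [9].

*The mean.* We have

$$\hat\mu-\mu=2\boldsymbol\delta^\top\bar{\mathbf y}_1-2\bar{\mathbf y}_1^\top\bar{\mathbf y}_2+(Q_1+Q_2-2\boldsymbol\delta^\top\bar{\mathbf y}_2).$$

The first two terms have second moments at most $\sigma^2/n_1$, and the last has the same second moment as $R$. Hence $\hat\mu=\mu+o_p(\sigma)$.

*The traces.* Put $N_\ell=\lfloor n_\ell/4\rfloor$. A term $(\mathbf w^\top\mathbf w')^2$ of $\hat\tau_{\ell m}$ has mean $\tau_{\ell m}$. By (a) and Lemma A.1,

$$\mathrm E\{(\mathbf w^\top\mathbf w')^4\}\le C\,\mathrm E\{(\mathbf w^\top\boldsymbol\Sigma_m\mathbf w)^2\}\le C^2\tau_{\ell m}^2.$$

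We can choose $\min(N_1,N_2)$ independent terms, so (b) gives $\hat\tau_{\ell m}/\tau_{\ell m}=1+o_p(1)$.

*The quadratic forms.* From each sample $m$, select $N_m$ disjoint pairs and two further disjoint blocks of size $N_m$. Let $\mathbf w_1,\dots,\mathbf w_{N_\ell}$ be the normalized differences of the pairs in sample $\ell$. Let $\mathbf u$ be the mean of the first block of sample 1 minus that of sample 2, and define $\mathbf u'$ likewise from the second blocks. These vectors are all independent. Both $\mathbf u$ and $\mathbf u'$ have mean $\boldsymbol\delta$ and covariance matrix $\boldsymbol\Omega=\boldsymbol\Sigma_1/N_1+\boldsymbol\Sigma_2/N_2$. The statistic

$$\tilde D_\ell=N_\ell^{-1}\sum_k(\mathbf w_k^\top\mathbf u)(\mathbf w_k^\top\mathbf u')$$

is an average of terms of $\hat D_\ell$, and its mean is $D_\ell$.

Given $\mathbf u$ and $\mathbf u'$, its mean is $\mathbf u^\top\boldsymbol\Sigma_\ell\mathbf u'$. By the Cauchy–Schwarz inequality and Lemma A.1, its conditional variance is at most $CN_\ell^{-1}(\mathbf u^\top\boldsymbol\Sigma_\ell\mathbf u)(\mathbf u'^\top\boldsymbol\Sigma_\ell\mathbf u')$. Put

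$$\mathbf B=\boldsymbol\Sigma_\ell^{1/2}\boldsymbol\Omega\boldsymbol\Sigma_\ell^{1/2},\qquad s_\ell=\mathrm E(\mathbf u^\top\boldsymbol\Sigma_\ell\mathbf u)=D_\ell+\operatorname{tr}(\mathbf B).$$

By (A.1) and the triangle inequality, the Frobenius norm satisfies $\|\mathbf B\|_F=o(\operatorname{tr}\mathbf B)$. Therefore

$$\begin{aligned}\operatorname{var}(\hat D_\ell)\le\operatorname{var}(\tilde D_\ell)&\le Cs_\ell^2/N_\ell+2\boldsymbol\delta^\top\boldsymbol\Sigma_\ell\boldsymbol\Omega\boldsymbol\Sigma_\ell\boldsymbol\delta+\operatorname{tr}(\mathbf B^2)\\&\le Cs_\ell^2/N_\ell+2D_\ell\|\mathbf B\|_F+\|\mathbf B\|_F^2=o(s_\ell^2).\end{aligned}$$

Both $s_1$ and $s_2/n_2$ are $O(\sigma^2)$, and truncating $\hat D_\ell$ at zero cannot increase its error. Together with the result for the traces, this gives $\hat\sigma_1/\sigma=1+o_p(1)$.

*Completion.* Every subsequence has a further subsequence along which $\mu/\sigma\to\gamma\in[0,\infty]$. Along it, $\hat\mu/\hat\sigma_1\to\gamma$ in probability. Hence $\hat e(2|1)\to\Phi(-\gamma)$ in probability, while $e(2|1)\to\Phi(-\gamma)$ by Proposition 2.1. This proves the first assertion. The second follows because $\hat e(2|1)$ is bounded. □

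### D. Proof of Proposition 2.3

Appendix B does not require $\mathbf z$ to have the same law as the $\mathbf z_{\ell j}$. It uses only its independence from them and condition (C1) or (C2). Moreover, reducing $n_1$ by one or two multiplies $\sigma$ and $\delta_1$ by $1+o(1)$, and so preserves each of (A0)–(A4).

Let $\tilde{\mathbf y}$ be the mean of $\mathbf y_{13},\dots,\mathbf y_{1n_1}$. For $\{j,k\}=\{1,2\}$, (B.1) and (B.2) give

$$W_1^{(-j)}-\mu=2(\boldsymbol\delta+\tilde{\mathbf y}-\bar{\mathbf y}_2)^\top\mathbf y_{1j}+\frac{2(\mathbf y_{1k}-\tilde{\mathbf y})^\top\mathbf y_{1j}}{n_1-1}+o_p(\sigma).$$

The middle term has second moment $4\tau_{11}/\{(n_1-1)(n_1-2)\}=o(\sigma^2)$. Using (B.1) and (B.2) again, for $c_1^2+c_2^2=1$ we obtain

$$c_1(W_1^{(-1)}-\mu)+c_2(W_1^{(-2)}-\mu)=W^*-\mu+o_p(\sigma).$$

Here $W^*$ is the discriminant function trained without $\mathbf x_{11},\mathbf x_{12}$ and evaluated at $\boldsymbol\mu_1+c_1\mathbf y_{11}+c_2\mathbf y_{12}$.

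By observation (a) of Appendix C, the proof in Appendix B applies to $W^*$, so $(W^*-\mu)/\sigma\rightsquigarrow\mathcal N(0,1)$. By the Cramér–Wold device, $(W_1^{(-1)}-\mu,\,W_1^{(-2)}-\mu)/\sigma$ converges in distribution to a standard bivariate normal vector.

Along a subsequence with $\mu/\sigma\to\gamma\in[0,\infty]$, exchangeability now gives

$$\mathrm E\{c(2|1)\}=\Pr(W_1^{(-1)}<0)\to\Phi(-\gamma),$$

$$\mathrm E\{c(2|1)^2\}=\Pr(W_1^{(-1)}<0,\ W_1^{(-2)}<0)+O(n_1^{-1})\to\Phi(-\gamma)^2.$$

Thus $c(2|1)\to\Phi(-\gamma)$ in probability, and we conclude as in Appendix C. □

### E. Closed forms of the estimators

Since $\langle\mathbf w_{\ell,ij}\mathbf w_{\ell,ij}^\top\rangle=\mathbf S_\ell$, we have $\hat\tau_{12}=\operatorname{tr}(\mathbf S_1\mathbf S_2)$. For the other estimators, fix $\ell$ and write $n=n_\ell$, $\mathbf S=\mathbf S_\ell$, $\mathbf w=\mathbf w_{\ell,ij}$, $\mathbf r_j=\mathbf x_{\ell j}-\bar{\mathbf x}_\ell$ and $\mathbf d=\bar{\mathbf x}_\ell-\bar{\mathbf x}_{\ell'}$. Put

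$$K=(n-1)^{-1}\sum_j\|\mathbf r_j\|^4,\qquad U=\sum_j(\mathbf d^\top\mathbf r_j)\|\mathbf r_j\|^2,\qquad \mathbf H=\sum_{k\ne i,j}\mathbf r_k\mathbf r_k^\top.$$

We use $\sum_k\mathbf r_k=\mathbf 0$ throughout. For fixed $i\ne j$, the averages of $\mathbf r_k$, $\mathbf r_k\mathbf r_k^\top$ and $\mathbf r_k\mathbf r_l^\top$ over distinct $k,l\notin\{i,j\}$ are, respectively,

$$-\frac{\mathbf r_i+\mathbf r_j}{n-2},\qquad\frac{\mathbf H}{n-2},\qquad\frac{(\mathbf r_i+\mathbf r_j)(\mathbf r_i+\mathbf r_j)^\top-\mathbf H}{(n-2)(n-3)}.$$

Averaging over $i\ne j$ gives

$$\langle\mathbf w^\top\mathbf H\mathbf w\rangle=\frac{(n-1)^2}n\operatorname{tr}(\mathbf S^2)-K,\qquad\big\langle\{\mathbf w^\top(\mathbf r_i+\mathbf r_j)\}^2\big\rangle=K-\frac{n-1}n\{\operatorname{tr}(\mathbf S)\}^2,$$

$$\langle\mathbf w^\top\mathbf d\cdot\mathbf w^\top(\mathbf r_i+\mathbf r_j)\rangle=\frac U{n-1}.$$

It follows that

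$$\beta:=\langle\mathbf w^\top\mathbf r_k\cdot\mathbf w^\top\mathbf r_l\rangle=\frac{2nK-(n-1)\{\operatorname{tr}(\mathbf S)\}^2-(n-1)^2\operatorname{tr}(\mathbf S^2)}{n(n-2)(n-3)},$$

$$\hat\tau_{\ell\ell}=\frac{\langle\mathbf w^\top\mathbf H\mathbf w\rangle}{n-2}-\beta=\frac{(n-1)[(n-1)(n-2)\operatorname{tr}(\mathbf S^2)+\{\operatorname{tr}(\mathbf S)\}^2-nK]}{n(n-2)(n-3)}.$$

Finally, $\mathbf x_{\ell k}-\mathbf x_{\ell'h}=\mathbf d+\mathbf r_k-\mathbf r'_h$, where $\mathbf r'_h=\mathbf x_{\ell'h}-\bar{\mathbf x}_{\ell'}$. Since $\langle\mathbf r'_h\rangle=\mathbf 0$ and $\langle\mathbf r'_h\mathbf r'^{\top}_{h'}\rangle=-\mathbf S_{\ell'}/n_{\ell'}$, we obtain

$$\hat D_\ell=\mathbf d^\top\mathbf S\mathbf d-\frac{2U}{(n-1)(n-2)}-\frac{\operatorname{tr}(\mathbf S_1\mathbf S_2)}{n_{\ell'}}+\beta.$$

These are the formulas of [12, Section 2.3]. □
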